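\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\tavg}{t_{\mathrm{avg}}}
\newcommand{\BB}{\mathbf B}

\title{Group-averaged Markov chains: dimension-free entropy decay and sharp orders of mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choi and Wang showed that averaging a $\pi$-stationary Markov kernel $P$ over a group does not decrease its multiplicative spectral gap. For the uniform distribution on $n$ states this yields at best a mixing time of order $\log n$, and for non-reversible $P$ the gap can vanish. We prove that the averages $\overline P$, $P_{la}$, $P_{ra}$ and $(P_{la})_{ra}$ inherit exponential convergence in entropy. If $T$ steps of $P$ halve relative entropy, then the $\pi$-weighted Kullback--Leibler divergence of each average from stationarity decays at an exponential rate that depends on $T$ alone. The state space is general and reversibility is not assumed. For each fixed $T\ge2$ we then determine how slowly the averages can mix on $n$ states when $P$ mixes in $T$ steps. The order is $\log\log n$ from an average initial state, and $\log n/\log^{(T)}n$ from the worst one, where $\log^{(T)}$ is the $T$-fold iterated logarithm. The second order shows that the entropy decay cannot come from an entropy contraction inequality for the averaged kernel.

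\medskip
\noindent\textbf{Keywords}: Markov chains, group averaging, spectral gap, Kullback--Leibler divergence, mixing time, information inequalities

\noindent\textbf{AMS 2020 subject classification}: 60J05, 60J10, 60J22, 94A15, 94A17
\end{abstract}

\tableofcontents

\section{Introduction}

This paper asks how much of the convergence of a Markov chain survives averaging over a group. Let $P$ be a $\pi$-stationary kernel, and let $G$ be a compact group that preserves $\pi$, with Haar probability measure $\mu$. Write $U_g[f](x)=f(gx)$ and $Q=\E_{g\sim\mu}(U_g)$. Choi and Wang \cite{CW25} study the kernels
\[
\overline P=\E_{g\sim\mu}(U_gPU_g^{-1}),\qquad P_{la}=QP,\qquad P_{ra}=PQ,\qquad (P_{la})_{ra}=QPQ .
\]
Their main result \cite[Theorems 3.1 and 3.2]{CW25} is spectral. Each of these kernels $K$ has multiplicative spectral gap $\gamma(K)\ge\gamma(P)$, and there is a quantitative gain when the slowest eigenfunctions are suitably placed relative to the invariant functions.

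As a guarantee of mixing, this has two limitations. First, a non-reversible chain can be exactly stationary after two steps and still have $\gamma(P)=0$. Second, converting a gap into a mixing time costs a factor $\log n$ on $n$ states. In a product space this factor is the dimension, whereas exponential decay of entropy costs only the logarithm of the dimension.

Our main result, Theorem \ref{thm:main}, addresses both. Let $\Pi$ be the kernel with all rows equal to $\pi$. If $P^T$ halves the relative entropy with respect to $\pi$, for instance if $P$ mixes in $T$ steps, then each of the four averages satisfies
\begin{equation}\label{eq:intro}
D^\pi_{KL}(K^{t+3}\|\Pi)\le 8e^{-t/\tau(T)}\,D^\pi_{KL}(P\|\Pi),\qquad t\ge0 .
\end{equation}
The constant $\tau(T)$ does not depend on the state space, the target, the kernel or the group.

\paragraph{Contributions and organization.}
After the preliminaries of Section \ref{sec:prelim}, we prove the following. Here $n$ is the number of states and $\pi$ is uniform whenever $n$ appears.
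\begin{itemize}
\item \textbf{Spectral rate.} The averages converge in $L^2$ at rate at least $\gamma(P^T)/T^2$ for every $T$ (Section \ref{sec:spectral}). The case $T=1$ is the rate of \cite{CW25}. This step is short and adapts known ideas.

\item \textbf{Dimension-free entropy decay.} We prove \eqref{eq:intro} in Section \ref{sec:entropy}. Only the group average of $P^T$ has to contract entropy, so the theorem also covers slow chains whose bottlenecks the group removes.

\item \textbf{Mixing times.} If $P$ mixes in $T\ge2$ steps, its averages mix in $O_T(\log\log n)$ steps from an average initial state, and in $O_T(\log n/\log^{(T)}n)$ steps from every initial state (Section \ref{sec:mixing}).

\item \textbf{Sharpness.} The factor $T^2$ in the spectral rate is optimal up to a constant, and both orders in $n$ are attained for every $T\ge2$ (Section \ref{sec:examples}).
\end{itemize}
We do not determine the best $\tau(T)$. Our value is doubly exponential in $T$, while the examples only force order $T^2$. Thus \eqref{eq:intro} is a result about high dimension with $T$ bounded or growing very slowly.

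\subsection{Related works}

For the KL divergence, \cite[Theorem 4.2]{CW25} gives the one-step comparison $D^\pi_{KL}(K\|\Pi)\le D^\pi_{KL}(P\|\Pi)$. Choi, Lim and Wang \cite{CLW25} reduce the spectrum and the KL divergence of $QPQ$ to those of the projection chain on the orbits. The closest multi-step result we know is \cite[Theorem 4.1]{CW26}: for reversible ergodic $P$ on a finite space, $(QPQ)^t$ is at least as close to $\Pi$ as $P^t$ in the weighted Frobenius norm. That norm still costs the factor $\log n$. For example, $P=\frac14I+\frac34\Pi$ mixes in one step, but its squared Frobenius distance at time $t$ is $(n-1)16^{-t}$.

Since $P$ is a lift of its projection chain, our question is also one about lifting. Chen, Lov\'asz and Pak \cite{CLP99} show that lifting gains essentially at most a square root; see also \cite{EL24}. With $\pi_*=\min_x\pi(x)$, they show that a reversible lift gains at most a factor of order $\log(1/\pi_*)$, and they exhibit a gain of $\log(1/\pi_*)/\log\log(1/\pi_*)$. This is the order that we find for the worst initial state when $T=2$. Hermon and Peres \cite{HP18} study the sensitivity of mixing times to lumping and to changes of edge weights. Hermon and Kozma \cite{HK20} show that even the average total variation mixing time is not robust under bounded perturbations.

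Caputo, Chen, Gu and Polyanskiy \cite{CCGP24} show that $P^{m+1}$ can contract entropy arbitrarily better than $P^m$, even for reversible $P$. Multi-step entropy contraction therefore does not reduce to one-step contraction, which would pass to the averages by convexity.

The proof of the main theorem borrows three tools. Conditional copies of a random variable come from Zhang and Yeung \cite{ZY98}. The functional \eqref{eq:psi} is the information bottleneck of \cite{WW75,TPB99}. Reducing correlations by conditioning on a well-chosen number of samples is the pinning argument of \cite{M08,RT12}.

\subsection{Notations}

Logarithms are natural, $\log^{(j)}$ and $\exp^{(j)}$ denote $j$-fold iterates, and $x_+=\max\{x,0\}$. We write $\pi\otimes M$ for the law $\pi(dx)M(x,dy)$. For a sequence $(B_j)$ we put $B_{i:j}=(B_i,\dots,B_j)$ and $B_{<j}=B_{1:j-1}$. Mutual information is written $I(\cdot\,;\cdot)$. All random variables take values in standard Borel spaces, so conditional laws exist and the chain rule holds.

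\section{Preliminaries}\label{sec:prelim}

Let $\X$ be a Polish space, $\pi$ a probability measure on it, and $\mathcal S(\pi)$ the set of $\pi$-stationary kernels. For $M\in\mathcal S(\pi)$, let $M^*$ be its time reversal, $\|M\|_{2\to2}$ its norm on the mean-zero subspace $L^2_0(\pi)$, and $\gamma(M)=1-\|M\|_{2\to2}$. If $(X_t)$ is the stationary chain with kernel $M$, then
\[
D^\pi_{KL}(M^t\|\Pi)=\int D_{KL}(M^t(x,\cdot)\|\pi)\,\pi(dx)=I(X_0;X_t),
\]
which is non-increasing in $t$. The worst-case and average mixing times are
\begin{align*}
\tmix(M)&=\inf\Big\{t\ge1:\ \sup_x\|M^t(x,\cdot)-\pi\|_{\TV}\le\tfrac14\Big\},\\
\tavg(M)&=\inf\Big\{t\ge1:\ \int\|M^t(x,\cdot)-\pi\|_{\TV}\,\pi(dx)\le\tfrac14\Big\}.
\end{align*}

Let $\eta(M)$ be the least constant such that $D_{KL}(\rho M\|\pi)\le\eta(M)D_{KL}(\rho\|\pi)$ for all $\rho$ of finite relative entropy. We use the standard bounds \cite{AG76,PW17}
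\begin{equation}\label{eq:eta}
\|M\|_{2\to2}^2\le\eta(M)\le\sup_{x,y}\|M(x,\cdot)-M(y,\cdot)\|_{\TV}.
\end{equation}
Suppose that $(X,Y)\sim\pi\otimes M$ and that $U$ is conditionally independent of $Y$ given $X$. Applying the definition of $\eta$ to the law of $X$ given $U$ yields
\begin{equation}\label{eq:sdpi}
I(U;Y)\le\eta(M)\,I(U;X).
\end{equation}

\subsection{The averaged kernels $K$ and $K_T$}

Let $P\in\mathcal S(\pi)$, and let $G$ be a compact metrizable group that acts measurably on $\X$ and preserves $\pi$. Throughout the paper, either
\[
K=\overline P,\quad K_T=\overline{P^T},\qquad\text{or}\qquad K=QPQ,\quad K_T=QP^TQ .
\]
In the second case we only use that $Q$ is $\pi$-reversible and $Q^2=Q$. It therefore includes the state-dependent averaging of \cite[Section 6.2]{CW25}, where $\pi$ need not be $G$-invariant.

Convexity and data processing give $\gamma(K_T)\ge\gamma(P^T)$ and $\eta(K_T)\le\eta(P^T)$. Together with \eqref{eq:eta}, this shows
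\begin{equation}\label{eq:implications}
\tmix(P)\le T\ \Longrightarrow\ \eta(P^T)\le\tfrac12\ \Longrightarrow\ \eta(K_T)\le\tfrac12\ \Longrightarrow\ \gamma(K_T)\ge\tfrac14 .
\end{equation}

As in \cite[Section 5]{CW25}, the one-sided averages reduce to $K=QPQ$. For $t\ge1$,
\[
K^t=P_{la}^tQ=QP_{ra}^t,\qquad P_{la}^{t+1}=K^tP,\qquad P_{ra}^{t+1}=PK^t .
\]
Multiplying on either side by a stationary kernel increases none of our distances to $\Pi$. Hence \emph{all upper bounds below hold for $P_{la}$ and $P_{ra}$ after one extra step, and all lower bounds hold for them unchanged}.

The upper bounds use the group only through the following coupling.

\begin{lemma}\label{lem:path}
For integers $T,q\ge1$ there is a random sequence $(Y_0,\dots,Y_{qT})$ such that $(Y_i,Y_{i+1})\sim\pi\otimes K$ for every $i<qT$, and $(Y_0,Y_{qT})\sim\pi\otimes (K_T)^q$.
\end{lemma}

\begin{proof}
Let $(Z_0,\dots,Z_T)$ be a stationary $P$-chain. For $K=\overline P$, draw one independent $g\sim\mu$ and set $Y_i=g^{-1}Z_i$. For $K=QPQ$, draw $Y_i\sim Q(Z_i,\cdot)$ conditionally independently, and use the reversibility of $Q$. This settles $q=1$. For larger $q$, concatenate $q$ such segments, drawing each from its conditional law given its initial point.
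\end{proof}

In general $(Y_i)$ is not a Markov chain. Each of its steps looks like a step of $K$, but the whole path can be extremely unlikely under the $K$-chain.

\subsection{Channels, copies and total correlation}

A \emph{channel} $A$ is a Markov kernel from $\X$ to a standard Borel space. For a random state $X\sim\pi$, we write $A(X)$ for an output drawn from $A(X,\cdot)$ with fresh randomness. Define
\[
|A|=I(X;A(X)),\qquad [A,B]=I(A(X);B(X)).
\]
We call $|A|$ the \emph{size} of $A$. The channel $A^{(m)}$ returns $m$ conditionally independent outputs of $A$. For $M\in\mathcal S(\pi)$, the channel $MA$ takes one $M$-step and then applies $A$. Data processing and the chain rule give
\begin{equation}\label{eq:basic}
[A,B]\le\min\{|A|,|B|\},\qquad |MA|\le|A|,\qquad |A^{(m)}|\le m|A| .
\end{equation}
Also $[A,MB]=[M^*A,B]$, since both sides equal $I(A(X);B(Y))$ for $(X,Y)\sim\pi\otimes M$.

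Given random variables $B$ and $C$, a \emph{copy of $C$ over $B$} is a variable $C'$ drawn with fresh randomness from the conditional law of $C$ given $B$. Thus $(B,C')$ has the law of $(B,C)$. Given $B$, the copy is independent of all variables constructed before it.

The conditional total correlation is
\[
\TC(B_{1:m}\mid V)=\sum_{j=1}^m I(B_j;B_{<j}\mid V).
\]
By the chain rule, it does not increase when consecutive variables are grouped into blocks.

\begin{lemma}\label{lem:tc}
For any random variables $U,V,B_1,\dots,B_m$,
\[
\frac1m\sum_{j=1}^mI(U;B_j)\le I(U;V)+\frac1mI(U;B_{1:m}\mid V)+\frac1m\TC(B_{1:m}\mid V).
\]
\end{lemma}

\begin{proof}
For each $j$,
\begin{align*}
I(U;B_j)&\le I(U;V)+I(U,B_{<j};B_j\mid V)\\
&=I(U;V)+I(U;B_j\mid V,B_{<j})+I(B_j;B_{<j}\mid V).
\end{align*}
Now average over $j$.
\end{proof}

\section{Improvement of the spectral rate}\label{sec:spectral}

Let $w(M)$ be the numerical radius of $M$, that is, the supremum of $|\langle Mf,f\rangle_\pi|$ over complex-valued unit vectors $f\in L^2_0(\pi)$. We use the classical facts $w(M)\le\|M\|_{2\to2}\le2w(M)$ and Berger's inequality $w(M^t)\le w(M)^t$; see \cite{P66}. The next bound is a discrete-time counterpart of the square-root bound for lifts in \cite{EL24}. It is also close to the estimate of Haagerup and de la Harpe \cite{HH92} for nilpotent contractions.

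\begin{theorem}\label{thm:spectral}
For every $P\in\mathcal S(\pi)$ and all integers $T,t\ge1$,
\[
\|K^t\|_{2\to2}\le2w(K)^t\le2\exp\Big(-\frac{\gamma(K_T)}{T^2}\,t\Big)\le2\exp\Big(-\frac{\gamma(P^T)}{T^2}\,t\Big).
\]
\end{theorem}

\begin{proof}
Only the middle inequality needs proof. Take a complex unit vector $f\in L^2_0(\pi)$. Choose $|z|=1$ with $z\langle Kf,f\rangle_\pi\ge0$, and put $\phi=\arccos|\langle Kf,f\rangle_\pi|$. With the path of Lemma \ref{lem:path}, the variables $v_i=z^if(Y_i)$ are unit vectors for the real inner product $\operatorname{Re}\E(v\bar v')$. Consecutive ones make the angle $\phi$. The cosine of the angle between $v_0$ and $v_T$ is at most $\|K_T\|_{2\to2}$. The triangle inequality for angles gives
\[
T\phi\ge\arccos(1-\gamma(K_T))\ge\sqrt{2\gamma(K_T)} .
\]
Hence $|\langle Kf,f\rangle_\pi|=\cos\phi\le e^{-\phi^2/2}\le e^{-\gamma(K_T)/T^2}$.
\end{proof}

In particular, $K$ converges geometrically in $L^2$ whenever $P$ does. No compactness or laziness is needed.

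\section{Dimension-free decay of the KL divergence}\label{sec:entropy}

In this section we assume $\eta(K_T)\le\frac12$ and write $M=K^*$. We first show that after a bounded number of steps, two channels share only a small fraction of the larger of their sizes. We then upgrade this to exponential decay, by analogy with the use of restricted weak-type bounds in real interpolation.

\subsection{Comparison of two channels}

\begin{proposition}\label{prop:weak}
Let $q\ge1$ be an integer, and set
\[
D=qT,\qquad m=2^{q+2}D,\qquad s=2D^2m^{3^D}.
\]
Then all channels $A,B$ of finite size satisfy
\[
[A,M^sB]\le2^{1-q}\max\{|A|,|B|\}.
\]
\end{proposition}

The idea is to carry the shared information along the path of Lemma \ref{lem:path}, one step at a time. At each step we replace the current observation by a larger family of observations made from the next point. Little information is lost on the way, yet little can remain at the end.

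\begin{proof}
Put $a=\max\{|A|,|B|\}$, which we may assume positive. Define
\[
N_0=m,\qquad \theta_i=N_i^{-2},\qquad R_i=mN_i^2,\qquad N_{i+1}=mR_iN_i .
\]
Since $mN_{i+1}=(mN_i)^3$, we have $N_i\le m^{3^D}$ for $i<D$. Put $\delta=\frac12m^{-3^D}$, so that $2\delta N_i\le1$ for $i<D$, and $s=D^2/\delta$.

\medskip\noindent\emph{Step 1: choice of a time.}
For $\theta>0$, let
\begin{equation}\label{eq:psi}
\Psi_t(\theta)=\sup_{|S|<\infty}\big\{[S,M^tB]-\theta|S|\big\},
\end{equation}
where $S$ ranges over channels. The constant channel and \eqref{eq:basic} show that $0\le\Psi_t(\theta)\le a$. Moreover $\Psi_t(\theta)$ is non-increasing in $t$, because $[S,M^{t+1}B]=[KS,M^tB]$ and $|KS|\le|S|$.

The sum $\sum_{i<D}\Psi_t(\theta_i)$ decreases by at most $Da$ in total. Split $[0,s]$ into $D/\delta$ intervals of length $D$. On one of them the decrease is at most $\delta a$, so there is $t\le s-D$ with
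\begin{equation}\label{eq:stable}
\Psi_{t+j}(\theta_i)\ge\Psi_t(\theta_i)-\delta a,\qquad 0\le j\le D,\quad 0\le i<D .
\end{equation}
Fix this $t$.

\medskip\noindent\emph{Step 2: the observations.}
Define channels
\[
B_0=M^tB,\qquad B_{i+1}=\big(M(B_i^{(m)})\big)^{(R_i)} .
\]
By induction, $B_i^{(m)}$ runs a branching $M$-walk of depth $i$ with $N_i$ endpoints, counted with multiplicity, and applies $B_0$ independently at each endpoint.

Let $(Y_0,\dots,Y_D)$ be the path of Lemma \ref{lem:path}, and put
\[
U=(K^{s-t}A)(Y_0),\qquad c_i=I(U;B_i(Y_i)).
\]
Given $Y_0$, the variable $U$ is independent of all other variables in this proof. Its mutual information with any collection of them is therefore at most $a$. We have $c_0=[A,M^sB]$, while \eqref{eq:sdpi} gives $c_D\le I(U;Y_D)\le2^{-q}a$. Since $4D/m=2^{-q}$, it suffices to prove
\begin{equation}\label{eq:transfer}
c_i\le c_{i+1}+\frac{4a}m,\qquad 0\le i<D .
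\end{equation}

Fix $i$, and abbreviate $N=N_i$, $\theta=\theta_i$, $R=R_i$ and $X=Y_{i+1}$. Draw
\[
\BB_0=B_i^{(m)}(Y_i),\qquad (\BB_1,\dots,\BB_R)=B_{i+1}(X).
\]
As $(X,Y_i)\sim\pi\otimes M$, the variables $\BB_0,\dots,\BB_R$ are conditionally i.i.d.\ given $X$. Choose a channel $S$ of finite size such that
\begin{equation}\label{eq:opt}
[S,M^{t+i+1}B]-\theta|S|\ge\max\{\Psi_{t+i+1}(\theta)-\delta a,\ 0\}.
\end{equation}
In particular $|S|\le a/\theta$. Let $C=S(X)$.

\medskip\noindent\emph{Step 3: the parts of $\BB_0$ are nearly independent given $C$.}
Write $\BB_0=(L_1,\dots,L_N)$, where $L_\ell=B_0(x_\ell)$ and $x_\ell$ is the $\ell$-th endpoint of the branching walk. We have $(X,x_\ell)\sim\pi\otimes M^{i+1}$. So \eqref{eq:stable} and \eqref{eq:opt} give
\begin{equation}\label{eq:lower}
I(C;L_\ell)=[S,M^{t+i+1}B]\ge\Psi_t(\theta)+\theta|S|-2\delta a .
\end{equation}

Next, $x_\ell\sim\pi$, and $(C,L_{<\ell})$ is conditionally independent of $L_\ell$ given $x_\ell$. We may thus use the law of $(C,L_{<\ell})$ given $x_\ell$ as a channel in \eqref{eq:psi}. Each $L_j$ is drawn from $x_j$ with fresh randomness, so the size of this channel is
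\[
I(x_\ell;C)+\sum_{j<\ell}I(x_\ell;L_j\mid C,L_{<j})\le|S|+\sum_{j<\ell}I(x_j;L_j)\le|S|+Na .
\]
The definition of $\Psi_t$ now gives
\[
I(C,L_{<\ell};L_\ell)\le\Psi_t(\theta)+\theta|S|+\theta Na .
\]
Subtracting \eqref{eq:lower}, we obtain $I(L_{<\ell};L_\ell\mid C)\le(2\delta+\theta N)a$. Summing over $\ell$ yields
\begin{equation}\label{eq:smalltc}
\TC(L_{1:N}\mid C)\le(2\delta N+\theta N^2)a\le2a .
\end{equation}

\medskip\noindent\emph{Step 4: replacing $C$ by a copy.}
The law of $(C,\BB_0,\dots,\BB_R)$ is invariant under permutations of the $\BB_j$. The chain rule therefore gives
\[
\sum_{r=0}^RI(C;\BB_0\mid\BB_{1:r})=I(C;\BB_{0:R})\le|S|\le a/\theta .
\]
Hence some $r\le R$ satisfies $I(C;\BB_0\mid\BB_{1:r})\le a/(\theta R)=a/m$.

Let $C'$ be a copy of $C$ over $\BB_{0:r}$. Then $U$ and $C'$ are conditionally independent given $\BB_{0:r}$, so
\[
I(U;C'\mid\BB_{1:r})\le I(U,\BB_0;C'\mid\BB_{1:r})=I(\BB_0;C'\mid\BB_{1:r})\le\frac am .
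\]
Consequently
\[
I(U;C')\le I(U;\BB_{1:r})+\frac am\le c_{i+1}+\frac am .
\]

Since $(C',\BB_0)$ has the law of $(C,\BB_0)$, the bound \eqref{eq:smalltc} also holds for $C'$. Apply Lemma \ref{lem:tc} with $V=C'$ to the $m$ outputs of $B_i$ that form $\BB_0$. Each has mutual information $c_i$ with $U$, so
\[
c_i\le I(U;C')+\frac am+\frac{2a}m\le c_{i+1}+\frac{4a}m .
\]
This proves \eqref{eq:transfer}.
\end{proof}

\subsection{Compression of repeated observations}

Taking powers of $K$ and $M$ as the channels in Proposition \ref{prop:weak} gains a constant factor each time the time doubles, which is only polynomial decay. To do better, we compress a batch of observations. The compressed size is controlled by the information that independent outputs share with each other, and not by the size of the batch.

\begin{lemma}\label{lem:compress}
Let $W$ be a channel of finite size, and suppose that $u(j):=[W,W^{(j)}]\le\kappa\sqrt j$ for all $j\ge1$. Let $k,m\ge1$ be integers, and put $b=\kappa k^{3/2}$. Then there is a channel $V$ with $|V|\le m^{5/2}b$ such that, for every pair $(U,X)$ with $X\sim\pi$,
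\[
I(U;W^{(k)}(X))\le I(U;V(X))+\frac1mI(U;W^{(mk)}(X))+\frac b{\sqrt m}.
\]
\end{lemma}

\begin{proof}
Put $h=mk$ and $u(0)=0$. The function $u$ is non-decreasing and $u(m^2h)\le\kappa m\sqrt h$. So some $r\in\{0,\dots,m^2-1\}$ satisfies
\[
u((r+1)h)-u(rh)\le\kappa\sqrt h/m .
\]
Draw $L_{1:h}=W^{(h)}(X)$ and $C=W^{(rh)}(X)$. By the chain rule,
\begin{align*}
\TC(L_{1:h}\mid C)&=\sum_{\ell=0}^{h-1}\big(u(rh+\ell)-u(rh)\big)\le\kappa h^{3/2}/m=\sqrt m\,b,\\
I(L_{1:h};C)&\le h\,u(m^2h)\le m^{5/2}b .
\end{align*}
Let $V(X)$ be a copy of $C$ over $L_{1:h}$. This defines a channel $V$, and data processing gives $|V|\le I(L_{1:h};C)$. We also have
\[
I(U;L_{1:h}\mid V(X))\le I(U;L_{1:h},V(X))=I(U;L_{1:h}).
\]
Split $L_{1:h}$ into $m$ blocks of length $k$, and apply Lemma \ref{lem:tc} conditionally on $V(X)$.
\end{proof}

\subsection{Exponential decay}

\begin{theorem}[Dimension-free entropy decay]\label{thm:main}
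For every integer $T\ge1$ there is $\tau(T)\le\exp(e^{200T})$ with the following property. Let $P\in\mathcal S(\pi)$ and assume $\eta(K_T)\le\frac12$; this holds if $\eta(P^T)\le\frac12$ or $\tmix(P)\le T$. Then for all integers $t_0,t\ge0$,
\[
D^\pi_{KL}(K^{2t_0+t}\|\Pi)\le8e^{-t/\tau(T)}\,D^\pi_{KL}(K^{t_0}\|\Pi).
\]
In particular, $D^\pi_{KL}(K^{t+2}\|\Pi)\le8e^{-t/\tau(T)}D^\pi_{KL}(P\|\Pi)$.
\end{theorem}

\begin{proof}
Write $J_t=D^\pi_{KL}(K^t\|\Pi)$. We may assume $J_{t_0}<\infty$. For $t\ge t_0$, regard $W_t=M^t$ as a channel with values in $\X$. Its size is $J_t$. Define
\[
\kappa_t=\sup_{k\ge1}\frac{[W_t,W_t^{(k)}]}{\sqrt k}\le J_t .
\]
Applying one more $M$-step to every output shows that $\kappa_t$ is non-increasing. Let $s$ be given by Proposition \ref{prop:weak} with $q=161$. We will show that
\begin{equation}\label{eq:halve}
\kappa_{t+s}\le\tfrac12\kappa_t,\qquad t\ge t_0 .
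\end{equation}

Fix $t\ge t_0$, and put $\kappa=\kappa_t$, $W=W_t$ and $W'=W_{t+s}$. Both channels satisfy the hypothesis of Lemma \ref{lem:compress} with this $\kappa$. Let $(X',X)\sim\pi\otimes M^s$, and define
\[
f(j,k)=I\big(W^{(j)}(X);\,W'^{(k)}(X')\big).
\]
This function is non-decreasing in each argument, and $f(1,k)=[W',W'^{(k)}]$.

\medskip\noindent\emph{Step 1: a first bound on $f$.}
The total correlation of $h$ conditionally independent outputs of $W$, or of $W'$, is at most $\kappa h\sqrt{h-1}$. Lemma \ref{lem:tc} with constant $V$ thus gives, for all integers $r\ge1$,
\begin{equation}\label{eq:f}
f(j,k)\le\frac{f(rj,k)}r+\kappa j\sqrt{rj-1},\qquad
f(j,k)\le\frac{f(j,rk)}r+\kappa k\sqrt{rk-1}.
\end{equation}
Let $F=\sup_kf(k,k)/k^{3/2}$. It is finite because $f(k,k)\le kJ_t$. Using both inequalities with $r=4$,
\[
f(k,k)\le\tfrac1{16}f(4k,4k)+\tfrac52\kappa k^{3/2}\le\big(\tfrac12F+\tfrac52\kappa\big)k^{3/2}.
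\]
Hence $F\le5\kappa$. One more application of \eqref{eq:f} gives, for all $m,k\ge1$,
\begin{equation}\label{eq:cross}
f(mk,k)\le\frac{f(mk,mk)}m+\kappa\sqrt m\,k^{3/2}\le6\sqrt m\,\kappa k^{3/2}.
\end{equation}

\medskip\noindent\emph{Step 2: $f(k,k)$ is small.}
Fix $k$, and put $b=\kappa k^{3/2}$ and $m=2^{20}$. Apply Lemma \ref{lem:compress} to $W$, with $U=W'^{(k)}(X')$. By \eqref{eq:cross}, we obtain a channel $V$ with $|V|\le m^{5/2}b$ and
\[
f(k,k)\le I\big(V(X);W'^{(k)}(X')\big)+\frac{7b}{\sqrt m}.
\]
Apply the lemma again, to $W'$ at $X'$, with $m^3$ in place of $m$ and with $U=V(X)$. We obtain a channel $V'$ with $|V'|\le m^{15/2}b$ and
\[
I\big(V(X);W'^{(k)}(X')\big)\le I\big(V(X);V'(X')\big)+\frac{|V|}{m^3}+\frac b{m^{3/2}}
\le[V',M^sV]+\frac{2b}{\sqrt m}.
\]
Proposition \ref{prop:weak} gives $[V',M^sV]\le2^{-160}m^{15/2}b=b/\sqrt m$. Altogether,
\[
f(k,k)\le\frac{10b}{\sqrt m}\le\frac{\kappa k^{3/2}}{64}.
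\]

Now use the first inequality in \eqref{eq:f} with $j=1$ and $r=\lceil k/16\rceil\le k$:
\[
[W',W'^{(k)}]=f(1,k)\le\frac{f(k,k)}r+\kappa\sqrt{r-1}\le\frac{\kappa\sqrt k}4+\frac{\kappa\sqrt k}4 .
\]
As $k$ was arbitrary, this proves \eqref{eq:halve}.

\medskip\noindent\emph{Step 3: from $\kappa_t$ to $J_t$.}
Run the stationary chain $t_0$ steps forward and $t$ steps backward from one state. This shows $J_{t_0+t}=[K^{t_0},W_t]$. Apply Lemma \ref{lem:tc} with constant $V$ to $k$ outputs of $W_t$, which gives
\[
J_{t_0+t}\le J_{t_0}/k+\kappa_t\sqrt k .
\]
Take $t=t_0+3is$ and $k=4^i$. By \eqref{eq:halve} we have $\kappa_t\le8^{-i}J_{t_0}$, and so
\[
J_{2t_0+3is}\le2\cdot4^{-i}J_{t_0},\qquad i\ge0 .
\]
Since $J_t$ is non-increasing, the first assertion follows with $\tau(T)=3s$. With $D=161T$,
\[
\log\tau(T)=\log(6D^2)+3^D\log(2^{163}D)\le3D\,3^D\le e^{200T}.
\]
For the last assertion take $t_0=1$, and note that $J_1\le D^\pi_{KL}(P\|\Pi)$ by convexity and data processing.
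\end{proof}

\section{Mixing time comparison between $P$ and its averages}\label{sec:mixing}

\subsection{Average initial state}

\begin{theorem}\label{thm:avg}
Assume $\eta(K_T)\le\frac12$, which holds if $\tmix(P)\le T$. Then
\[
\tavg(K)\le3+\tau(T)\log\big(1+64D^\pi_{KL}(P\|\Pi)\big).
\]
If $|\X|=n$, then $\tavg(K)\le3+\tau(T)\log(1+64\log n)$ for every $\pi$.
\end{theorem}

\begin{proof}
By the inequalities of Pinsker and Jensen, the average total variation distance at time $t$ is at most $(D^\pi_{KL}(K^t\|\Pi)/2)^{1/2}$. It is therefore at most $\frac14$ once the divergence is at most $\frac18$. Apply Theorem \ref{thm:main}. On $n$ states, $D^\pi_{KL}(P\|\Pi)\le\log n$.
\end{proof}

\subsection{Worst initial state}

\begin{theorem}\label{thm:worst}
Let $\X$ be finite, let $\pi$ have full support, and put $H=\log(1/\min_x\pi(x))$. Suppose that $\tmix(P)\le T$, where $T\ge2$. If $H$ exceeds a constant depending only on $T$, then
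\[
\tmix(K)\le\frac{130\,T^2H}{\log^{(T-1)}H}.
\]
For uniform $\pi$ on $n$ states, the right-hand side is $130\,T^2\log n/\log^{(T)}n$.
\end{theorem}

\begin{proof}
Put $\Lambda=\frac12\log^{(T-1)}\sqrt H$ and $L=\Lambda/(32T)$. We take $H$ so large that $L\ge1$ and $\Lambda\ge\frac14\log^{(T-1)}H$. Define
\[
g_0=0,\qquad g_{i+1}=g_i+\Lambda e^{g_i}.
\]
Then $g_1=\Lambda$, and $2g_{i+1}\le\exp(2g_i)$ for $i\ge1$. Hence $2g_T\le\exp^{(T-1)}(2\Lambda)=\sqrt H$.

Fix an initial state $x$. The sequence $D_{KL}(K^t(x,\cdot)\|\pi)$ is non-increasing and lies in $[0,H]$. So there is $t\le TH/L$ such that it drops by at most $L$ between times $t$ and $t+T$. Put $\rho=K^t(x,\cdot)$, and let $f_i$ be the density of $\rho K^i$ with respect to $\pi$. We will show that $\rho$ is close to a law of small density.

Let $(Y_0,\dots,Y_T)$ be the path of Lemma \ref{lem:path}, with law $\mathbb P$, and define probability measures $d\mathbb P_i=f_i(Y_i)\,d\mathbb P$. For $i<T$, put $\xi_i=\log(f_i(Y_i)/f_{i+1}(Y_{i+1}))$. Under $\mathbb P_i$, the pair $(Y_i,Y_{i+1})$ is one step of $K$ started from $\rho K^i$. Therefore
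\[
\E_i(\xi_i)=D_{KL}(\rho K^i\|\pi)-D_{KL}(\rho K^{i+1}\|\pi)\le L,\qquad \E_i(e^{-\xi_i})\le1 .
\]
It follows that $\E_i((\xi_i)_+)\le L+1\le2L$.

Let $E_i$ be the event that $f_0(Y_0)\le e^{g_j}f_j(Y_j)$ for all $j\le i$. On $E_i$ we have $d\mathbb P_0\le e^{g_i}d\mathbb P_i$, and on $E_i\setminus E_{i+1}$ we have $\xi_i>g_{i+1}-g_i$. Markov's inequality gives
\[
\mathbb P_0(E_i\setminus E_{i+1})\le e^{g_i}\,\mathbb P_i(\xi_i>\Lambda e^{g_i})\le\frac{2L}\Lambda=\frac1{16T}.
\]
Since $E_0$ always holds, $\mathbb P_0(E_T^c)\le\frac1{16}$.

By convexity, every row of $K_T$ is within $\frac14$ of $\pi$ in total variation. Also $\pi(f_T>4)\le\frac14$. So under $\mathbb P_0$, conditionally on $Y_0$, we have $f_T(Y_T)\le4$ with probability at least $\frac12$. If this happens and $f_0(Y_0)>4e^{g_T}$, then $E_T$ fails. We conclude that
\[
\rho(f_0>4e^{g_T})\le\tfrac18 .
\]

Let $\rho'$ be $\rho$ conditioned on $\{f_0\le4e^{g_T}\}$. Then $\|\rho-\rho'\|_{\TV}\le\frac18$, and $\rho'$ has density at most $5e^{g_T}$. By \eqref{eq:implications} and Theorem \ref{thm:spectral},
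\[
\|\rho'K^j-\pi\|_{\TV}\le\sqrt{5e^{g_T}}\;e^{-j/(4T^2)},
\]
which is at most $\frac18$ for $j\ge2T^2(g_T+6)$. Thus
\[
\tmix(K)\le\frac{32T^2H}\Lambda+T^2(\sqrt H+12)+1 .
\]
The first term is at most $128\,T^2H/\log^{(T-1)}H$, and the others are of lower order in $H$.
\end{proof}

\section{Examples and sharpness}\label{sec:examples}

In both examples $\X$ has $n$ points, $\pi$ is uniform and $G$ is finite. The conclusions hold for both choices of $K$.

\subsection{Shift registers}

\begin{proposition}\label{prop:shift}
There is an absolute constant $c>0$ with the following property. For all $T\ge2$ and $d\ge32$, there are a kernel $P$ and a group action on $n=2^{Td}$ states such that $P^T=\Pi$, $\gamma(P)=0$, and
\[
\|K^t\|_{2\to2}\ge e^{-t/(cT^2)}\quad(t\ge1),\qquad \tavg(K)\ge\frac c2\,T^2\log\frac d{32}.
\]
\end{proposition}

For fixed $T$ we have $\log d\sim\log\log n$. So the factor $T^2$ in Theorem \ref{thm:spectral} and the order in $n$ in Theorem \ref{thm:avg} are optimal.

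\begin{proof}
A register is a vector $(x_1,\dots,x_T)\in\{\pm1\}^T$, and a state consists of $d$ registers. The kernel $P$ replaces each register by $(x_2,\dots,x_T,\zeta)$, using independent uniform signs $\zeta$. Then $P^T=\Pi$, and $\gamma(P)=0$ because $P[x_1]=x_2$. Let $G=\mathbb Z_2^d$ act by reversing any subset of the registers. Under $K$ the registers evolve independently.

Within one register, $\overline P[x_i]=(x_{i-1}+x_{i+1})/2$, where $x_0=x_{T+1}=0$. Put $\alpha=\arccos(-1)/(T+1)$, and let $\varphi$ be the unit vector proportional to $\sum_i\sin(i\alpha)x_i$. Then $\overline P\varphi=\lambda\varphi$, where $\lambda=\cos\alpha\ge e^{-1/(cT^2)}$ for a suitable absolute $c$. Since $\varphi$ is invariant under reversal, also $QPQ\varphi=\overline P\varphi$. This proves the first bound.

For the second bound we use a distinguishing statistic, as in \cite{W04}. Sum $\varphi(X_0)\varphi(X_t)$ over the $d$ registers. Under $\pi\otimes K^t$, this sum has mean $d\lambda^t$ and variance at most $d\,\pi(\varphi^4)\le3d$. Under $\pi\otimes\pi$, it has mean $0$ and variance $d$. Chebyshev's inequality at the threshold $d\lambda^t/2$ gives
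\[
\int\|K^t(x,\cdot)-\pi\|_{\TV}\,\pi(dx)=\|\pi\otimes K^t-\pi\otimes\pi\|_{\TV}\ge1-\frac{16}{d\lambda^{2t}} .
\]
This is at least $\frac12$ as long as $d\lambda^{2t}\ge32$.
\end{proof}

\begin{remark}
Our results do not extend to every double average $\E_{(g,h)\sim\nu}(U_gPU_h)$ of \cite{CW25}. Take a single register with $T=2$, and let $h$ be the reversal. Then $P^2=\Pi$, but $PU_h$ never changes $x_2$.
\end{remark}

\subsection{Jumps of tower length}

\begin{proposition}\label{prop:tower}
For every $T\ge2$ and infinitely many $n$, there are a kernel $P$ and a group action on $n$ states such that
\[
\tmix(P)\le T,\qquad \tmix(K)\ge\frac{\log n}{8T\log^{(T)}n}.
\]
\end{proposition}

\begin{proof}
Take an integer $k\ge4T+1$. Put $d_0=0$, $d_{r+1}=k^{d_r}$ and $\ell=d_T$. The state space is the disjoint union of a block $O$ with $k^\ell$ points and of blocks $S_{j,r}$ with $k^{\ell-j}$ points, for $1\le j\le\ell$ and $0\le r<T$.

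From $S_{j,r}$ with $r<T-1$, the kernel $P$ moves to a uniform point of $S_{j,r+1}$. From $O$ and from each $S_{j,T-1}$, it restarts at a uniform point of $O\cup\bigcup_jS_{j,0}$. This kernel is doubly stochastic.

Within $T$ steps the chain restarts at least once and at most $T$ times. Each restart lands in $O$ with probability at least $1-1/k$. Hence $P^T(x,O)\ge\frac34$, and the restriction of $P^T(x,\cdot)$ to $O$ is uniform. Also $\pi(O)\ge1-T/(k-1)\ge\frac34$. It follows that $\tmix(P)\le T$.

Give the points of $S_{j,r}$ the level $(j-d_r)_+$, and the points of $O$ the level $0$. Let $G$ be the group of all level-preserving permutations. Under either choice of $K$, the level $Z_t$ evolves by choosing a uniform point of the current level and applying $P$.

A level $i\ge1$ consists of $S_{i,0}$ and of those blocks $S_{i+d_r,r}$, $r\ge1$, that exist. For each $r\ge0$, the block $S_{i+d_r,r}$ is thus chosen with probability at most $k^{-d_r}=1/d_{r+1}$. From this block the level falls by at most $d_{r+1}$; for $r=T-1$ this holds because $d_T=\ell$. The expected fall in one step is therefore at most $T$.

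Start at level $\ell$. Then $\ell-Z_t\ge0$ has mean at most $tT$, so $\mathbb P(Z_t=0)\le tT/\ell$. Level $0$ has stationary mass at least $\frac34$, and hence $\tmix(K)\ge\ell/(4T)$.

Finally, $k^\ell\le n\le2k^\ell$ gives $\ell\le\log n\le2\ell\log k$. Since $\log d_{r+1}\ge d_r$ and $d_2=k$, we have $\log^{(T)}n\ge\log^{(T-1)}d_T\ge\log k$. Thus $\ell\ge\log n/(2\log^{(T)}n)$, which completes the proof.
\end{proof}

\begin{remark}
There is no $s$ depending only on $T$ such that $\tmix(P)\le T$ implies $\eta(K^s)\le\frac12$. Such a bound would give $\tmix(K)=O_T(\log\log n)$ by Pinsker's inequality, contradicting Proposition \ref{prop:tower}. The weighting by $\pi$ in Theorem \ref{thm:main} is therefore essential.
\end{remark}

\end{document}
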